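# A Square Root Law for the Size of Relaxations With Maximal Lower Bound in Mixed–Integer Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** The convexification of Sager, Bock and Reinelt turns an optimal control problem with $n_w$ binary controls into a continuous one with the same optimal value. Its price is one control function for each of the $M=2^{n_w}$ modes. We determine how far this number can be reduced. We consider all relaxations that leave the objective unchanged and in which the weights of the modes are a fixed $C^2$ function of $m$ controls from a compact convex set. A single control preserves the optimal value, so the difficulty lies in avoiding new local minima. For ODE problems without path or terminal constraints we require that local minimizers among piecewise constant controls satisfy the minimum principle in the limit of fine grids. We prove that the least $m$ with this property differs from $\sqrt{2M}$ by less than 13. The lower bound comes from a convex linear–quadratic problem with the same bad local minimum on every grid, the upper bound from an explicit rational relaxation. If stationary points count as solutions, or if linear path constraints are admitted, $M-1$ controls are necessary. Without discretization and without such constraints, nine controls suffice for every $n_w$.

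**Keywords** Optimal control · Mixed–integer programming · Convexification · Spurious local minima

**Mathematics Subject Classification** 49M20 · 90C11 · 90C26

## 1 Introduction

Picture a plant that is operated from a panel of twenty on/off switches. The panel has about a million settings. A derivative–based optimizer cannot handle switches, so we give it dials, and each position of the dials stands for a mixture of settings. The optimizer will turn the dials until no small movement helps. *How many dials are needed if it is never to stop at a point that only looks optimal because of the way the dials are wired?*

Sager, Bock and Reinelt [15] use one dial for each of the $M=2^{n_w}$ settings, or *modes*, of $n_w$ binary controls. This reformulation is now called *outer convexification*. They prove that it yields the maximal lower bound, that is, the infimum of the binary problem, and they solve it by direct multiple shooting [4]. In their Remark 6 they point out the exponential number of controls and argue that it is harmless in most applications. Whether it is necessary is not discussed.

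Later work concentrates on the way back from a relaxed to a binary control, e.g., [14], [11], and on the comparison of particular formulations, e.g., [10]. The quality of the bound does not explain the size of outer convexification. Multilinear interpolation of the modes gives the same bound with $n_w$ controls, and a curve through all modes gives it with one. However, these formulations can turn a convex problem into one with bad local minima.

Lower bounds on the size of *linear* reformulations are known from extension complexity, see [7]. They do not apply to nonlinear changes of variables. The effect of such changes on local minima and stationary points is characterized in [13] for maps *onto* the feasible set. A smooth map onto the simplex of mode weights needs $M-1$ variables. In optimal control the map need not be onto, because fast switching fills in the convex hull of its image.

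Square root thresholds are known in two other areas. Kuiper [12] showed that a smooth tight immersion of a closed $m$–manifold spans at most $m(m+3)/2$ dimensions, with the Veronese embedding as the extreme case. No such bound holds for polyhedral surfaces [3]. In semidefinite programming, the factorization of [6] generically loses its spurious minima at a rank near the square root of twice the number of constraints [5], [16]. Our lower bound uses Kuiper's count of first and second derivatives, and our upper bound uses the Veronese map. The construction also borrows Gamkrelidze's mixtures [8] and the idea of mode insertion [1].

To our knowledge, no bound on the number of controls has been given for nonlinear relaxations of mixed–integer control problems. We treat relaxations whose mode weights are a $C^2$ function of the controls alone, with no penalty added to the objective. For local minima on fine grids, in the absence of path and terminal constraints, we determine the least number of controls up to an additive constant. For the panel above it lies between 1447 and 1460. For stationary points, and for local minima under linear path constraints, it is $2^{20}-1$, so that outer convexification is optimal. For the unconstrained problem before discretization it is at most nine.

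## 2 Problem formulation

Let $w^1,\dots,w^M$ enumerate $\{0,1\}^{n_w}$, $n_w\ge 1$, and write $f_i(x)=f(x,w^i)$. We consider

$$\min_{w}\ E(x(T))\quad\text{subject to}\quad \dot x=f(x,w),\quad x(0)=x^0,\quad w(t)\in\{0,1\}^{n_w}. \tag{BN}$$

Let $\Delta\subset\mathbb R^M$ be the simplex spanned by the unit vectors $e_1,\dots,e_M$. The convexified and relaxed problem is

$$\min_{\alpha}\ J(\alpha):=E(x(T))\quad\text{subject to}\quad \dot x=\sum_{i=1}^M\alpha_if_i(x),\quad x(0)=x^0,\quad \alpha(t)\in\Delta. \tag{RC}$$

Controls are measurable, and Lagrange terms are included as additional states. We assume that $E$ and the $f_i$ are $C^2$, and that all trajectories of (RC) exist on $[0,T]$ and stay in a common ball. The infimum $\Phi^{\rm RC}$ of (RC) then equals that of (BN), by [15, Theorems 7 and 8] applied after cutting off the $f_i$ outside this ball. We call the problem *convex* if $J$ is convex.

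Our bounds take into account how the binary controls enter the model.

**Definition 1 (Problem class)**
*Let $W\subset\mathbb R^M$ be a subspace of dimension $D\ge2$ that contains $\mathbf 1=(1,\dots,1)$. A problem is of class $W$ if $(\lambda\cdot f_i(x))_{i=1}^M\in W$ for all $x$ and $\lambda$. We write $W_0=W\cap\mathbf 1^\perp$ and denote the orthogonal projection onto $W_0$ by $\Pi$.*

The general case is $W=\mathbb R^M$, $D=M$. Polynomials of degree at most $d$ in $w$ give $D=\sum_{i\le d}\binom{n_w}{i}$. We put

$$k(D)=\min\{k\in\mathbb N:\ k(k+1)/2\ge D\},$$

which is the integer nearest to $\sqrt{2D}$.

**Definition 2 (Encoding and encoded problem (RE))**
*An encoding with $m$ controls consists of a compact convex set $Q\subset\mathbb R^m$ with nonempty interior and a $C^2$ map $\varphi:Q\to\Delta$ whose image contains $e_1,\dots,e_M$. Problem (RE) is the minimization of $J(\varphi\circ q)$ over measurable $q:[0,T]\to Q$.*

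Problem (RE) lies between (BN) and (RC), so every encoding yields the maximal lower bound. The conditions on the image are also necessary for this to hold for all problems. Indeed, the scalar problems $f_i\equiv c_i$, $E(x)=x$ force $\min_Q c\cdot\varphi=\min_ic_i$ for all $c\in\mathbb R^M$, hence $\operatorname{conv}\varphi(Q)=\Delta$. After elimination of one weight, (RC) is itself an encoding with $m=M-1$.

A nonconvex problem has local minima of its own, and no encoding should be blamed for them. We therefore measure a solution by its violation of the minimum principle.

**Definition 3 (Defect)**
*For a control $\alpha$ of (RC) with state $x$, let $\lambda$ solve $-\dot\lambda=\sum_i\alpha_if_i'(x)^T\lambda$, $\lambda(T)=\nabla E(x(T))$. Let $c_\alpha(t)=(\lambda(t)\cdot f_i(x(t)))_{i=1}^M$ be the vector of Hamiltonians. The defect of $\alpha$ is*

$$\rho(\alpha)=\int_0^T\operatorname{gap}(c_\alpha(t),\alpha(t))\,dt,\qquad \operatorname{gap}(c,a)=c\cdot a-\min_ic_i .$$

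The defect vanishes exactly if the minimum principle holds. By Lemma 13 in the appendix, each problem has a constant $K$ such that all $c_\alpha$ are bounded by $K$ and $K$–Lipschitz in the maximum norm, and

$$\Big|J(\tilde\alpha)-J(\alpha)-\int_0^Tc_\alpha\cdot(\tilde\alpha-\alpha)\,dt\Big|\le K\Big(\int_0^T|\tilde\alpha-\alpha|_1\,dt\Big)^2. \tag{1}$$

Thus $c_\alpha$ is the gradient of $J$, and for convex problems

$$J(\alpha)-\Phi^{\rm RC}\le\rho(\alpha). \tag{2}$$

A direct method restricts $q$ to constant values $q^j$ on the intervals of a grid $\mathscr G$. We denote their lengths by $h_j$ and the mesh by $h=\max_j h_j$. We assume exact integration. Local minimizers on $\mathscr G$ refer to the resulting finite–dimensional problem and need not be strict. A point is *stationary* if the derivative in every feasible direction is nonnegative.

**Definition 4 (Reliability)**
*An encoding is reliable for $W$ if for every problem of class $W$ and every $\varepsilon>0$ there is an $h_0>0$ such that every local minimizer $q$ of (RE) on a grid of mesh $h\le h_0$ satisfies $\rho(\varphi\circ q)\le\varepsilon$. It is first order reliable if the same holds for all stationary points.*

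Let $c^j$ be the mean of $c_{\varphi\circ q}$ over the $j$–th interval. Lipschitz continuity gives

$$\rho(\varphi\circ q)\le\sum_jh_j\operatorname{gap}(c^j,\varphi(q^j))+KTh. \tag{3}$$

At a stationary point of (RC) all gaps in (3) vanish. Outer convexification is therefore first order reliable, and in particular reliable.

## 3 Determining lower bounds on the number of controls

In this section an arbitrary encoding is given. We construct convex problems on which it fails, however fine the grid is.

### 3.1 Local minima

**Theorem 5 (Spurious local minimum on every grid)**
*Let $\varphi$ be an encoding with $(m+1)(m+2)/2<D$, and let $\eta>0$. Then there are a convex linear–quadratic problem of class $W$ with at most $m+1$ states and a point $\bar q\in Q$ such that*

- *$0\le J\le1+\eta$ for all controls, and $\Phi^{\rm RC}\le\eta$,*
- *the constant control $\bar q$ has objective value at least $1/2$,*
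- *this control is a local minimizer of (RE) on every grid.*

*In particular, every encoding that is reliable for $W$ has $m\ge k(D)-1$.*

**Proof.** We proceed in four steps.

1. Put $F=\Pi\varphi$. Choose $\bar q$ in the interior of $Q$ such that the rank $r\le m$ of $F'(\bar q)$ is maximal among interior points. The rank is then constant near $\bar q$. Let the rows of $P\in\mathbb R^{r\times M}$ be a basis of the range of $F'(\bar q)$. They lie in $W_0$. Define
$$a=\varphi(\bar q),\qquad s(q)=P(\varphi(q)-a)=P(F(q)-F(\bar q)).$$
Near $\bar q$ both $s'$ and $F'$ have rank $r$. Since $s'=PF'$, they have the same kernel. If we complete $s$ to a local $C^2$ coordinate system, $F$ is therefore independent of the added coordinates. Hence
$$F(q)=\psi(s(q))\quad\text{near }\bar q, \tag{4}$$
with a $C^2$ map $\psi$ from a neighborhood of $0\in\mathbb R^r$ to $W_0$. For $r=0$ this means that $F$ is locally constant.

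2. The first and second partial derivatives of $\psi$ at $0$ span a subspace of $W_0$ of dimension at most $m(m+3)/2<D-1$. Choose a nonzero vector in $W_0$ orthogonal to it. By scaling and adding a multiple of $\mathbf 1$ we obtain $c\in W$ with $\min_ic_i=0$ and $\max_ic_i=1$. Replacing $c$ by $\mathbf 1-c$ if necessary, we have $c\cdot a\ge1/2$. As $\mathbf 1\cdot(\varphi(q)-a)=0$, Taylor's formula for (4) gives
$$c\cdot(\varphi(q)-a)=o(|s(q)|^2)\quad\text{for }q\to\bar q. \tag{5}$$

3. Let $T=1$. Take a state $x\in\mathbb R^r$ with $x(0)=0$ and $\dot x=P(e_i-a)$ in mode $i$, and the objective
$$J(\alpha)=\int_0^1c\cdot\alpha(t)+\gamma|x(t)|^2\,dt .$$
With one more state for the integral, this is a convex problem of class $W$. Choose $\gamma>0$ so small that $\gamma|x(t)|^2\le\eta$ on all trajectories. Then $0\le J\le 1+\eta$, and a mode with $c_i=0$ shows $\Phi^{\rm RC}\le\eta$. The constant control $\bar q$ has $x\equiv0$ and the value $c\cdot a\ge 1/2$.

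4. Fix a grid. On the $j$–th interval we have $\dot x=s^j:=s(q^j)$. The integral of $|x|^2$ is a quadratic form in the $s^j$ that vanishes only if all $s^j$ do. It is thus at least $\gamma_{\mathscr G}\sum_j|s^j|^2$ with some $\gamma_{\mathscr G}>0$. By (5),
$$J(\varphi\circ q)-c\cdot a\ \ge\ \tfrac12\gamma\gamma_{\mathscr G}\sum_j|s^j|^2\ \ge 0$$
whenever all $q^j$ are sufficiently close to $\bar q$.

By (2), this local minimizer has defect at least $1/2-\eta$ on every grid. Reliability therefore requires $(m+1)(m+2)/2\ge D$, that is, $m+1\ge k(D)$. ■

Step 4 also shows that every nearby control with a different trajectory is strictly worse.

### 3.2 Stationary points and path constraints

In two situations the second derivatives of the encoding are of no use, and the same argument gives a bound that is linear in $D$.

**Theorem 6 (Stationary points and path constraints)**
*Let $\varphi$ be an encoding with $m<D-1$. Then there are a problem of class $W$ with constant $f_i$, affine $E$ and $0\le J\le1$, and a constant control $\bar q$ of value at least $1/2$, with the following properties.*

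*(a) The control $\bar q$ is stationary on every grid, while a constant binary control has value $0$.*

*(b) One can add linear path constraints on the states that both controls satisfy and that make $\bar q$ a local minimizer on every grid.*

**Proof.** Repeat steps 1 and 2 above with the first derivatives of $\psi$ only. As $r<D-1$, we obtain $c\in W$ with minimum $0$, maximum $1$, $c\cdot a\ge1/2$ and

$$c\cdot(\varphi(q)-a)=o(|s(q)|). \tag{6}$$

Take $x\in\mathbb R^r$ as in step 3, and a further state with $x_{r+1}(0)=0$ and $\dot x_{r+1}=c\cdot a-c_i$ in mode $i$. The objective $c\cdot a-x_{r+1}(1)$ equals $\int_0^1c\cdot\alpha\,dt$. Its derivative at $\bar q$ vanishes by (6), and a mode $i_*$ with $c_{i_*}=0$ has value $0$. This proves (a).

For (b) add the constraints $|x_\nu(t)|\le\Lambda x_{r+1}(t)$, $\nu=1,\dots,r$. Under $\bar q$ all states vanish. In mode $i_*$ we have $x_{r+1}(t)\ge t/2$, so this mode is feasible for large $\Lambda$. Fix such a $\Lambda$. By (6) there is a neighborhood of $\bar q$ on which

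$$\Lambda\,|c\cdot(\varphi(q)-a)|\le|s(q)|_\infty/2 .$$

Consider a feasible grid control with values in this neighborhood. If all states vanish at the start of interval $j$, the constraints at its end give $|s(q^j)|_\infty\le|s(q^j)|_\infty/2$. Hence $s(q^j)=0$, and the states remain zero. By induction every such control has the value $c\cdot a$. ■

### 3.3 Extensions

Both proofs use smoothness only on one open subset of $Q$. They therefore apply to piecewise smooth encodings, such as piecewise linear interpolation of the modes. They also apply to multiple shooting, where the node values of a feasible point are smooth functions of the controls.

It does not help to choose the encoding after the dynamics are known. Take the single system $\dot y=\Pi e_i$, $y(0)=0$. The states used above are affine functions of $(t,y)$, apart from the one that accumulates the quadratic cost. Only the objective and the constraints have to be adapted to $\varphi$.

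Theorem 5 has two limits. It does not cover weights that depend on time or state, nor formulations that add a penalty in $q$ to the objective. Furthermore, the neighborhood in step 4 depends on the grid. Theorem 10 will show that the spurious minimum need not survive in function space.

## 4 Encodings with few control functions

We now show that Theorem 5 is sharp up to an additive constant. The encoding mixes six *slots*, each described by two controls. An empty slot can be filled with any mode by an arbitrarily small change of its controls. A penalty on occupied slots would keep one of them empty, but we may not alter the objective.

Instead of a penalty we admix the average of all modes. This raises the cost whenever the current mixture is better than average. A further block of $k(D)$ controls guarantees that it is.

### 4.1 Construction

Write $\bar e=\mathbf 1/M$. For $z\in\mathbb R^2$ define

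$$g_i(z)=\prod_{l\in\{1,\dots,M\}\setminus\{i\}}(z_1-lz_2)^2,\qquad p(z)=\sum_{i=1}^Mg_i(z).$$

These polynomials are nonnegative and homogeneous of degree $2M-2$. For $z\ne0$ at most one of the linear factors vanishes, so $p(z)>0$. If $z$ is a multiple of $(i,1)$, then $g(z)=p(z)e_i$.

Let $\ell\ge2$ be even. Let $c\mapsto Y_c$ be an injective linear map from $W_0$ to the harmonic polynomials on $\mathbb R^k$ that are homogeneous of degree $\ell$. We scale it so that

$$V_i(\xi)=|\xi|^\ell/M+Y_{\Pi e_i}(\xi)\ge0\quad\text{for all }\xi\in\mathbb R^k\text{ and all } i.$$

Since $\Pi\mathbf 1=0$, we have $\sum_iV_i(\xi)=|\xi|^\ell$. For $c\in W_0$ we have $c\cdot V=Y_c$.

Until subsection 4.3 we take $\ell=2$ and $k=k(D)$. Then $Y_c(\xi)=\xi^TA_c\xi$ with a symmetric matrix $A_c$ of trace zero. These matrices form a space of dimension $k(k+1)/2-1\ge D-1$, so the injection exists. A nonzero symmetric matrix of trace zero has a negative eigenvalue. By compactness there is a $\kappa>0$ with

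$$\lambda_{\min}(A_c)\le-\kappa|c|_\infty,\qquad c\in W_0. \tag{7}$$

For $\zeta=(\xi,z^1,\dots,z^6)\in\mathbb R^{k+12}$ we call $p_j=p(z^j)$ the *mass* of slot $j$. Slots $j$ and $j+3$ form a *pair* of mass $R_j=p_j+p_{j+3}$, $j=1,2,3$. We set

$$\sigma=|\xi|^\ell+\sum_{j=1}^6p_j,\qquad y=V(\xi)+\sum_{j=1}^6g(z^j)+(1-\sigma)\bar e,$$

$$b=b_1+b_2,\qquad b_1=p_1p_4+p_2p_5+p_3p_6,\qquad b_2=(R_1R_2R_3)^2 .$$

On $\Omega=\{\zeta:\sigma\le1\}$ we have $y\in\Delta$, and we define

$$\chi(\zeta)=\frac{y+b\,\bar e}{1+b}\in\Delta. \tag{8}$$

If the first slot holds mode $i$ with mass one, then $b=0$ and $\chi=e_i$.

It remains to replace $\Omega$ by a box. For $t\ge0$ let $S_t$ multiply $\xi$ by $t^{1/\ell}$ and each $z^j$ by $t^{1/(2M-2)}$. This multiplies $V$, $g$ and $\sigma$ by $t$.

**Lemma 7 (Transfer to a box)**
*Let $Q=[-1,1]^{k+12}$ and $N(q)=\sigma(q)+\prod_\nu(1-q_\nu^2)$. Then $H(q)=S_{1/N(q)}\,q$ is a homeomorphism from $Q$ onto $\Omega$, and $\varphi=\chi\circ H$ is an encoding given by rational functions without poles on $Q$.*

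**Proof.** The polynomial $N$ is positive on $Q$, because $\sigma$ vanishes only at the origin. So $H$ is continuous.

Every nonzero point has a unique representation $S_t\zeta$ with $t>0$ and $\sigma(\zeta)=1$. For fixed $\zeta$, this point lies in $Q$ exactly for $t$ up to some $t_1>0$. Along this curve the product in $N$ is a nonincreasing function $\pi(t)$, positive for $t<t_1$ and zero at $t_1$. We have

$$H(S_t\zeta)=S_{t/(t+\pi(t))}\,\zeta,$$

and $t/(t+\pi(t))$ increases strictly from $0$ to $1$ on $[0,t_1]$. Thus $H$ is a continuous bijection from the compact set $Q$ onto $\Omega$, hence a homeomorphism.

Finally, $H$ divides $V$, $g$ and $\sigma$ by $N$, and (8) depends rationally on these quantities with denominator $1+b\ge1$. ■

### 4.2 Local minima on a grid

By (1), the dependence of the objective on one grid interval is linear up to a small quadratic term. The next lemma treats this situation.

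**Lemma 8 (One interval)**
*There is a constant $C_0$, depending only on the encoding, with the following property. Let $c\in W$, $\delta\ge0$ and $\zeta\in\Omega$ satisfy*

$$c\cdot\chi(\tilde\zeta)+\delta\,|\chi(\tilde\zeta)-\chi(\zeta)|_1^2\ \ge\ c\cdot\chi(\zeta)\quad\text{for all }\tilde\zeta\in\Omega\text{ near }\zeta. \tag{9}$$

*Then $\operatorname{gap}(c,\chi(\zeta))\le C_0|c|_\infty^{3/4}\delta^{1/4}$.*

**Proof.** Subtracting the mean of $c$ changes neither (9) nor the gap, and it at most doubles $|c|_\infty$. So let $c\in W_0$. If $\kappa|c|_\infty\le20\delta$, the claim follows from $\operatorname{gap}\le2|c|_\infty$. From now on let $\kappa|c|_\infty>20\delta$. We write

$$L=c\cdot y=Y_c(\xi)+\sum_jc\cdot g(z^j),\qquad v=c\cdot\chi(\zeta)=\frac{L}{1+b}.$$

We test (9) on continuous paths in $\Omega$ that pass through $\zeta$ at $s=0$ and along which $y$ and $b$ are smooth in $s$. Primes denote derivatives at $s=0$. We have

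$$(c\cdot\chi)'=\frac{L'-vb'}{1+b},\qquad \chi'=\frac{y'+b'(\bar e-\chi)}{1+b}.$$

If the first expression vanishes, then $(c\cdot\chi)''=(L''-vb'')/(1+b)$. A path defined for $s\ge0$ therefore gives

$$L'-vb'\ge0. \tag{10}$$

A path defined for both signs of $s$ gives

$$L'-vb'=0,\qquad L''-vb''\ge-2\delta\,(|y'|_1+2|b'|)^2. \tag{11}$$

1. *There is a unit vector $\hat\xi$ with $\xi=|\xi|\hat\xi$ and $\mu:=Y_c(\hat\xi)<-16\delta$.*

   If $\xi=0$, take an eigenvector for $\lambda_{\min}(A_c)$ and use (7). Otherwise put $\hat\xi=\xi/|\xi|$. For a unit vector $u\perp\hat\xi$ consider the path $|\xi|(\hat\xi\cos s+u\sin s)$ with all slots fixed. Then $\sigma$ and $b$ are constant, and (11) gives $u^TA_c\hat\xi=0$. As $u$ is arbitrary, $\hat\xi$ is an eigenvector with eigenvalue $\mu$.

   If $\mu>\lambda_{\min}$, choose $u$ as an eigenvector for $\lambda_{\min}$. Then $L''=2|\xi|^2(\lambda_{\min}-\mu)$. Each $V_i$ is a nonnegative quadratic form, so $|y_i'|\le|\xi|^2(V_i(\hat\xi)+V_i(u))$ and $|y'|_1\le2|\xi|^2$. With $|\xi|\le1$, (11) gives $\mu\le\lambda_{\min}+4\delta$. In all cases (7) yields $\mu<-16\delta$.

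2. *The mixture is better than average: $v<-16\delta$.*

   Scale all slot masses by $1-s$ and replace $\xi$ by $((1-s)|\xi|^\ell+s)^{1/\ell}\hat\xi$. The total mass becomes $(1-s)\sigma+s\le1$. We have $L'=\mu-L$ and $b'=-2b_1-6b_2$. With $L=v(1+b)$, inequality (10) reads
   $$\mu\ge\theta v,\qquad\theta:=1-b_1-5b_2 .$$
   From $R_1+R_2+R_3\le1$ we get $b_1\le1/4$ and $b_2\le3^{-6}$, hence $0<\theta\le1$. As $\mu<0$, it follows that $v\le\mu/\theta\le\mu<-16\delta$.

3. *Every pair contains an empty slot.*

   Suppose $p_j>0$ and $p_{j+3}>0$. Rescale these two slots to the masses $p_j+s$ and $p_{j+3}-s$. Then $\sigma$ and $b_2$ are constant, and
   $$L''=0,\qquad b''=-2,\qquad |b'|\le1,\qquad |y'|_1\le2 .$$
   Now (11) gives $2v\ge-32\delta$, which contradicts step 2.

4. *The smallest mass $R=\min_jR_j$ of a pair satisfies $|v|R^4\le3\delta$.*

   We may assume $R>0$, so that each pair has exactly one occupied slot. Choose a unit vector $d\in\mathbb R^3$ with $\sum_jd_j=0$ and $\sum_jd_j/R_j=0$. Rescale the occupied slots to the masses $R_j+sd_j$. Along this path $\sigma$ is constant, $L$ is affine and $b=\prod_j(R_j+sd_j)^2$. Logarithmic differentiation gives
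   $$b'=0,\qquad b''=-2(R_1R_2R_3)^2\sum_jd_j^2/R_j^2\le-2R^4 .$$
   Moreover $|y'|_1\le|d|_1\le\sqrt3$. Since $v<0$, (11) gives $-2|v|R^4\ge-6\delta$.

5. *Insertion of the best mode.*

   Let $c_{i_*}=\min_ic_i$, and select an empty slot in a pair of mass $R$. Apply $S_{1-s}$ to $\zeta$ and fill this slot with the positive multiple of $(i_*,1)$ that has mass $s$. This path is continuous and stays in $\Omega$. We have $L'=c_{i_*}-L$ and $b'=-2b_1-6b_2+\beta$, where $\beta$ is the partial derivative of $b$ with respect to the mass of the selected slot. The masses of the other two pairs have a product of at most $1/4$, so $\beta\le R+2R/16\le2R$. By (10) and $v<0$,
   $$c_{i_*}\ge(\theta+\beta)v\ge(1+2R)v .$$
   With step 4 and $|v|\le|c|_\infty$ we conclude
   $$\operatorname{gap}(c,\chi(\zeta))=v-c_{i_*}\le2R|v|\le2(3\delta)^{1/4}|c|_\infty^{3/4}.\qquad■$$

**Theorem 9 (A reliable encoding)**
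*The encoding of Lemma 7 has $k(D)+12$ controls and is reliable for $W$. For every problem of class $W$, every local minimizer $q$ of (RE) on a grid of mesh $h$ satisfies*

$$\rho(\varphi\circ q)\le KT\,(C_0h^{1/4}+h).$$

*For convex problems the same bound holds for $J(\varphi\circ q)-\Phi^{\rm RC}$.*

**Proof.** Replace the value $q^j$ on one interval by a nearby $\tilde q\in Q$. Local minimality and (1) give

$$0\le h_j\,c^j\cdot(\varphi(\tilde q)-\varphi(q^j))+Kh_j^2\,|\varphi(\tilde q)-\varphi(q^j)|_1^2 .$$

As $H$ is a homeomorphism, $H(q^j)$ satisfies (9) with $c=c^j\in W$ and $\delta=Kh$. Since $|c^j|_\infty\le K$, Lemma 8 bounds every gap in (3) by $C_0Kh^{1/4}$. The last statement follows from (2). ■

### 4.3 Local minima in function space

Only step 1 of Lemma 8 needed many controls. There the descent had to be of second order to overcome the quadratic term in (9). Without a grid this term is absent, and descent of any order will do.

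**Theorem 10 (Nine controls without discretization)**
*For every $n_w$ there is a rational encoding on $[-1,1]^9$ such that, for every problem (BN), every $L^\infty$–local minimizer $q$ of (RE) has $\rho(\varphi\circ q)=0$. For convex problems every such minimizer has the value $\Phi^{\rm RC}$.*

**Proof.**

1. Use subsection 4.1 with $W=\mathbb R^M$, $k=3$ and an even $\ell\ge2$ with $2\ell+1\ge M-1$. The injection $c\mapsto Y_c$ exists by Theorem 14. Omit slots 4 to 6, so that $b_1=0$ and $R_j=p_j$. Nine controls remain, and the proof of Lemma 7 is unchanged.

2. We claim that every local minimizer $\zeta$ of $c\cdot\chi$ has gap zero. We may assume $0\ne c\in W_0$, and we have (10) and (11) with $\delta=0$.

   If $\xi\ne0$, then $\hat\xi=\xi/|\xi|$ is a local minimizer of $Y_c$ on the unit sphere, because rotations of $\xi$ preserve $\sigma$ and $b$. If $\xi=0$, let $\hat\xi$ be a global minimizer on the sphere. Theorem 14 gives $\mu=Y_c(\hat\xi)<0$.

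   Step 2 of Lemma 8 now yields $v<0$, and step 4 yields $R=0$. So one of the three slots is empty. Step 5 applies to it with $\beta=0$ and proves the claim.

3. Let $q$ be minimal among all controls within $L^\infty$–distance $\varepsilon>0$, and write $c=c_{\varphi\circ q}$. For $\tilde q$ in a countable dense subset of $Q$ and $n\in\mathbb N$, consider the set of times with
$$|q(t)-\tilde q|<\varepsilon,\qquad c(t)\cdot(\varphi(\tilde q)-\varphi(q(t)))<-1/n .$$
Suppose it has positive measure. Replace $q$ by $\tilde q$ on a subset of small measure $\tau>0$. By (1) the objective changes by at most $-\tau/n+4K\tau^2<0$, a contradiction.

   All these sets are therefore null. By continuity of $\varphi$, the point $q(t)$ is a local minimizer of $c(t)\cdot\varphi$ for almost every $t$. Step 2 gives $\rho=0$, and (2) gives the last statement. ■

We collect the results for general right hand sides, that is, for $W=\mathbb R^M$.

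**Theorem 11 (Comparison of sizes)**
*Let $M=2^{n_w}$, and let $k$ be the integer nearest to $\sqrt{2M}$. Among the encodings of Definition 2, the least number $m$ of controls satisfies*

*(a) $m=M-1$ for first order reliability,*

*(b) $m=M-1$ if, for all problems with constant $f_i$, affine $E$ and additional linear path constraints, every local minimizer on a grid is to attain the optimal value of (RC) on this grid,*

*(c) $k-1\le m\le k+12$ for reliability,*

*(d) $m\le9$ if every $L^\infty$–local minimizer of the undiscretized problem (RE) is to satisfy the minimum principle.*

**Proof.** The lower bounds in (a) and (b) follow from Theorem 6 and (2). Outer convexification attains them: it is first order reliable by (3), and its discretization is a convex program in case (b). Statement (c) combines Theorems 5 and 9, and (d) is Theorem 10. ■

## 5 Switches with pairwise interactions

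The simplest nonlinear models contain products of two binary controls. For right hand sides of degree at most two in $w$ we have $D=1+n_w(n_w+1)/2$ and $k(D)=n_w+1$. By Theorems 5 and 9, the smallest reliable encoding for this class has between $n_w$ and $n_w+13$ controls.

For stationary points under box constraints the pairwise structure gives no saving at all, even for one fixed system with three states. Choose numbers $\beta_1,\dots,\beta_{n_w}$ such that different nonempty index sets have different averages. This excludes only finitely many hyperplanes. With $A(w)=\sum_jw_j$ and $B(w)=\sum_j\beta_jw_j$ consider

$$\dot x=f(w)=\big(A(w)^2,\ A(w)B(w),\ B(w)^2\big),\qquad x(0)=0,\quad T=1. \tag{12}$$

**Theorem 12 (Three states)**
*For every encoding on a box with $m<2^{n_w}-1$ there is a linear Mayer term for (12) such that a constant control of value $0>\Phi^{\rm RC}$ is stationary on every grid.*

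**Proof.** For $w\ne0$ we have $f(w)=A(w)^2(1,\tau,\tau^2)$, where the numbers $\tau=\tau(w)=B(w)/A(w)$ are distinct. These $M-1$ vectors lie on different rays. They generate a closed convex cone $\mathcal C$, and $\mathcal C\cap-\mathcal C=\{0\}$ because their first components are positive.

Put $G(q)=\sum_i\varphi_i(q)f(w^i)\in\mathcal C$. Let $\bar q$ encode the mode $w=0$, so that $G(\bar q)=0$. Every derivative of $G$ at $\bar q$ in a feasible direction lies in $\mathcal C$. For each coordinate $\nu$ choose a feasible sign, and let $d_\nu=\pm\partial_\nu G(\bar q)$ be the corresponding derivative. If both signs are feasible, then $d_\nu=0$. Hence every feasible directional derivative is a nonnegative combination of $d_1,\dots,d_m$.

Since $m<M-1$, there is a $w^*\ne0$ whose ray contains no nonzero $d_\nu$. Let $\tau_*=\tau(w^*)$ and

$$E_0(x)=\tau_*^2x_1-2\tau_*x_2+x_3 .$$

Then $E_0(f(w))=A(w)^2(\tau(w)-\tau_*)^2$, so $E_0$ is positive on $\mathcal C$ outside the ray of $w^*$. For small $\eta>0$ the Mayer term $E(x)=E_0(x)-\eta x_1$ satisfies $E(d_\nu)\ge0$ for all $\nu$ and $E(f(w^*))<0$. On a grid the objective is $\sum_jh_jE(G(q^j))$, and the claim follows. ■

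| Required property | Dependence on $w$ | $n_w=10$ | $n_w=20$ |
|---|---|---|---|
| First order reliable | general | 1023 | 1048575 |
| First order reliable, $Q$ a box | quadratic | ≥ 1023 | ≥ 1048575 |
| Reliable | general | 44 to 57 | 1447 to 1460 |
| Reliable | quadratic | 10 to 23 | 20 to 33 |
| Minimum principle at $L^\infty$–local minima | general | ≤ 9 | ≤ 9 |

**Table 1** Least number of controls of an encoding, for problems without path or terminal constraints.

The encodings of section 4 establish the threshold, and we do not propose them as numerical methods. They have high degree and, by Theorem 6, spurious stationary points whenever $m<D-1$. Leaving such a point may require a search among all modes.

## 6 Summary

For relaxations whose mode weights are a $C^2$ function of the controls and whose objective is unchanged, we have shown the following.

- Outer convexification has the least possible number of controls if spurious stationary points are to be excluded, or spurious local minima on grids under linear path constraints.
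- For local minima on fine grids without path or terminal constraints, exponentially many controls are still necessary, but the exponent is halved. The least number is $2^{(n_w+1)/2}$ up to an error below 13. For structured models it is $\sqrt{2D}$ with the same accuracy.
- This second barrier is caused by the discretization. In function space nine controls suffice.

Three questions remain open. The first is the exact additive constant in Theorem 11(c). The second is whether the rate $h^{1/4}$ in Theorem 9 can be raised to the rate $h$ of outer convexification with $O(\sqrt M)$ controls. The third is the threshold for problems that have terminal constraints but no path constraints.

## 7 Appendix

**Lemma 13 (First order expansion)**
*Under the assumptions of section 2 there is a constant $K$ such that (1) holds and every $c_\alpha$ is bounded by $K$ and $K$–Lipschitz in the maximum norm.*

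**Proof.** The $f_i$ and $E$ have bounded derivatives up to order two on the ball that contains all trajectories. Hence $x$, $\dot x$, $\lambda$ and $\dot\lambda$ are bounded uniformly in $\alpha$, which gives the statements on $c_\alpha$.

Let $\tilde x$ be the state for $\tilde\alpha$ and $\tau=\int_0^T|\tilde\alpha-\alpha|_1dt$. Gronwall's inequality gives $|\tilde x-x|=O(\tau)$ uniformly. By the adjoint equation,

$$\frac{d}{dt}\,\lambda\cdot(\tilde x-x)=\sum_i(\tilde\alpha_i-\alpha_i)\,\lambda\cdot f_i(\tilde x)+\sum_i\alpha_i\,\lambda\cdot\big(f_i(\tilde x)-f_i(x)-f_i'(x)(\tilde x-x)\big).$$

The right hand side equals $c_\alpha\cdot(\tilde\alpha-\alpha)+O(\tau|\tilde\alpha-\alpha|_1+\tau^2)$. Integrate, and use $J(\tilde\alpha)-J(\alpha)=\lambda(T)\cdot(\tilde x(T)-x(T))+O(\tau^2)$. ■

**Theorem 14 (Spherical harmonics)**
*The harmonic polynomials on $\mathbb R^3$ that are homogeneous of degree $\ell\ge1$ form a space of dimension $2\ell+1$. If $Y\ne0$ is one of them, its restriction to the unit sphere is negative at every local minimizer.*

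**Proof.** The dimension is classical, see [2]. In polar coordinates, harmonicity says that the spherical Laplacian of $Y$ equals $-\ell(\ell+1)Y$. Near a local minimizer with nonnegative value, $Y$ is therefore superharmonic on the sphere. By the strong maximum principle [9, Theorem 3.5] it is constant there, and the eigenvalue equation forces the constant to be zero. Then the polynomial $Y$ vanishes on an open cone, hence everywhere. ■
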